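# Sharp Limits of the Lagrange Reduction for Dynamic Treatment Regimens with Cumulative Risk Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A dynamic treatment regimen under cumulative risk constraints is often learned by solving unconstrained problems for weighted combinations of reward and risks. We determine how much accuracy this reduction must lose. Consider $T$ binary decisions, bounded outcomes and $m$ constraints. Suppose that a solver returns, for every weighting, an $\epsilon$-optimal regimen and the optimal value to within $\epsilon$. Suppose also that $n$ patients from an equally randomized trial are available. We allow randomized regimens and measure error by the larger of reward shortfall and excess risk. If $n\le 2^{aT}$ for a fixed $a<1$, the minimax error has order $\min\{1,(k\epsilon)^{1/3}+m\epsilon\}$, where $k=\min(m,T)$. If the solver also accepts negative weights, the term $m\epsilon$ disappears, so that any number of constraints costs no more than $T$ of them, up to a constant. The procedure attaining these rates uses no off-policy evaluation. For one constraint and every $n$, the minimax error has order $\min\{\epsilon^{1/3},\epsilon+(2^T/n)^{1/2}\}$.

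**KEYWORDS:** Benefit-risk tradeoff; Lagrange function; Long horizon; Minimax lower bound; Multiple constraints

## 1. Introduction

A dynamic treatment regimen (DTR) prescribes each treatment in a sequence according to the patient's history. In chronic disease, the regimen with the largest benefit may also cause the most harm, and several kinds of harm may accumulate over many decisions. The natural target is then the most beneficial regimen whose expected cumulative risks stay below given limits.

Liu et al. (2023) studied this cumulative benefit-risk (CBR) problem with one constraint. They solve an unconstrained DTR problem for each Lagrange multiplier, and then select the multiplier by inverse probability weighting. Their theory transfers convergence rates from the unconstrained problems to the constrained one. Under equal randomization, the transfer multiplies their unconstrained error term by a factor of order $T2^T$. They list multiple constraints as a direction for further work.

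Other reductions also need to evaluate the risks of fitted rules. Agarwal et al. (2018) use sample averages in a single-stage problem. Le, Voloshin, and Yue (2019) use fitted Q-evaluation, which relies on Markov dynamics and a model for each evaluated policy. Miryoosefi et al. (2019) assume an evaluation oracle, and their error is linear in the optimization and evaluation errors. Lower bounds are known for particular models, such as tabular constrained Markov decision processes (Chen, Zhang, and Wen 2022; Vaswani, Yang, and Szepesvári 2022). In those models, policies can be evaluated with a number of samples polynomial in the horizon.

For a general DTR, evaluation is the obstacle, because only a fraction $2^{-T}$ of trial participants follow a given regimen. A solver such as Q-learning reports a regimen and an optimal composite value without inverse weighting. It does not report how that regimen's value divides between reward and risks. We ask how accurately the CBR problem can be solved from this output together with the trial data. We are not aware of an earlier sharp answer, even for one constraint.

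There are three contributions. First, unless the trial size is nearly $2^T$, solver accuracy $\epsilon$ forces an error of order $\min\{1,(k\epsilon)^{1/3}\}$, where $k=\min(m,T)$. This holds for every procedure, even when the optimal values are supplied exactly. Second, we attain this order with no dependence on $m$ beyond $k$, provided the solver accepts negative multipliers. With the usual nonnegative multipliers, an additional term $m\epsilon$ is necessary and sufficient. Third, for one constraint we find the minimax order at every sample size. It follows that any transfer theorem with an exponent better than $1/3$ must have a constant exponential in $T$.

Our upper bound builds on earlier ideas. Lee, Sidford, and Vempala (2018) obtain approximate subgradients from finite differences at a random point, with errors polynomial in the dimension. Golowich and Moitra (2024) differentiate a smoothed value function to control Bellman backups of perturbed policies, and they prove a square-root lower bound for misspecified offline learning. Bounding the cost of a perturbation by the width of the feasible set is familiar from Kalai and Vempala (2005). What we add is a perturbation whose variance in each coordinate is at most proportional to that coordinate's multiplier. This choice replaces the dimension by the horizon.

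Section 2 describes the setting and the procedure, and Section 3 states the bounds. Section 4 constructs the least favorable trials, and Section 5 discusses the scope of the results. All proofs are in the supplementary materials at the end.

## 2. Method

### 2.1. Problem Setup and Assumptions

At stage $t=1,\dots,T$, the history $H_t$ is observed and a treatment $A_t\in\{-1,+1\}$ is given. The reward $Y$ and the cumulative risks $R_1,\dots,R_m$ are recorded at the end. Write
$$Z=(Y,-R_1,\dots,-R_m),$$
with coordinates indexed by $0,\dots,m$ and unit vectors $e_0,\dots,e_m$. A regimen $\mathcal D$ may use the whole history and may randomize. Its mean outcome vector is $z(\mathcal D)=E^{\mathcal D}[Z]$.

**Assumption 1.** Each patient has a potential outcome $Z(\bar a)\in[-1,1]^{m+1}$ for every $\bar a\in\{-1,+1\}^T$. Observed histories and outcomes equal the potential ones for the treatments received. The trial has $n\ge0$ independent and identically distributed participants, and each treatment is assigned by a fair coin.

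**Assumption 2.** The limits $\tau_j\in[-1,1]$ are feasible: some regimen has $E^{\mathcal D}[R_j]\le\tau_j$ for all $j$.

Let $y^*$ be the supremum of $E^{\mathcal D}[Y]$ over feasible regimens. We combine the two criteria of Liu et al. (2023) into
$$\operatorname{err}(\mathcal D)=\max\Big\{0,\ y^*-E^{\mathcal D}[Y],\ \max_{1\le j\le m}\big(E^{\mathcal D}[R_j]-\tau_j\big)\Big\}.$$
This error is at most $2$.

For a multiplier $\gamma\in\mathbb R^{m+1}$, the unconstrained problem has optimal value
$$V(\gamma)=\sup_{\mathcal D}\gamma^\top z(\mathcal D).$$
The solver accepts multipliers in a set $\Gamma$, which is either $\Gamma_+=[0,\infty)^{m+1}$ or $\Gamma_\pm=\mathbb R^{m+1}$. For $m=1$, the set $\Gamma_+$ gives the Lagrange problems of Liu et al. (2023), up to scale.

**Assumption 3.** For a known $\epsilon\in(0,1]$ and every $\gamma\in\Gamma$, we are given a deterministic regimen $\widehat{\mathcal D}_\gamma$ and a number $\widehat V(\gamma)$, measurable in $\gamma$, such that
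$$\gamma^\top z(\widehat{\mathcal D}_\gamma)\ge V(\gamma)-\epsilon\|\gamma\|_1,\qquad |\widehat V(\gamma)-V(\gamma)|\le\epsilon\|\gamma\|_1 .$$

A *procedure* maps the solver output, $\epsilon$, the limits and the trial data to a regimen. It need not be built from the solver's regimens. Define
$$\mathcal E_+=\inf_{\text{procedures}}\ \sup\ E[\operatorname{err}],$$
where the supremum is over all history spaces, laws, limits and solver outputs satisfying Assumptions 1–3 with $\Gamma=\Gamma_+$. Define $\mathcal E_\pm$ in the same way with $\Gamma=\Gamma_\pm$. Negative multipliers can be ignored, so $\mathcal E_\pm\le\mathcal E_+$. Throughout, $k=\min(m,T)$, and a positive number divided by $n=0$ is infinite.

### 2.2. A Procedure Based on Certified Risks

The regimen $\widehat{\mathcal D}_\gamma$ nearly attains $V(\gamma)$, and it cannot exceed $V(\gamma-se_j)$ at the multiplier $\gamma-se_j$. Together these facts bound its $j$th mean outcome from below. Define
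$$b_j(\gamma)=\max\left\{-1,\ \sup_{s>0:\ \gamma-se_j\in\Gamma}\frac{\widehat V(\gamma)-\widehat V(\gamma-se_j)-2\epsilon\|\gamma\|_1-\epsilon\|\gamma-se_j\|_1}{s}\right\}.\tag{1}$$

**Lemma 1.** Under Assumptions 1 and 3, $b_j(\gamma)\le z_j(\widehat{\mathcal D}_\gamma)$ for all $\gamma\in\Gamma$ and $0\le j\le m$.

Consider a finite mixture, which assigns a patient to $\widehat{\mathcal D}_{\gamma^i}$ at baseline with probability $p_i$, and put $\bar b=\sum_ip_ib(\gamma^i)$. By Lemma 1, its reward is at least $\bar b_0$ and its $j$th risk is at most $-\bar b_j$. Set
$$\delta=\begin{cases}22(k\epsilon)^{1/3},&\Gamma=\Gamma_\pm,\\ 35(k\epsilon)^{1/3}+62m\epsilon,&\Gamma=\Gamma_+.\end{cases}\tag{2}$$
The procedure returns any finite mixture that solves the following linear program to within $\delta$ of its supremum:
$$\text{maximize }\bar b_0\quad\text{subject to }-\bar b_j\le\tau_j+2\delta,\quad j=1,\dots,m.\tag{3}$$

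### 2.3. Perturbing the Multiplier

The certificate (1) can be very loose where $V$ bends sharply. We show that it is accurate on average after a suitable perturbation of the multiplier. The cost of perturbing is controlled by the next lemma.

**Lemma 2.** Under Assumption 1, if $\zeta_0,\dots,\zeta_m$ are independent with mean zero, then $E[V(\zeta)]\le2\{kE\|\zeta\|_2^2\}^{1/2}$.

Let $\Delta$ be the probability simplex in $\mathbb R^{m+1}$. Fix $\lambda\in\Delta$ with positive coordinates, and put $\nu=(\epsilon^2/k)^{1/3}$. We draw the coordinates $\gamma_j$ independently and choose steps $s_j$ as follows.

*Signed multipliers.* Let $\rho_j\in(0,1)$ solve $\rho_j/(1-\rho_j)^2=\lambda_j/\nu$. Let $N_j$ be integer valued with $P(N_j=i)\propto\rho_j^{|i|}$, and set
$$\gamma_j=\lambda_j+\nu N_j,\qquad s_j=\nu.\tag{4}$$
This two-sided geometric law changes in a controlled way under a unit shift. It is used in differential privacy for the same reason (Ghosh, Roughgarden, and Sundararajan 2012).

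*Nonnegative multipliers.* Let $\sigma_j^2=\min(1,\nu/\lambda_j)$, let $N_j$ be standard normal, and set
$$\gamma_j=\lambda_j\exp(\sigma_jN_j-\sigma_j^2/2),\qquad s_j=\gamma_j(1-e^{-\sigma_j^2}).\tag{5}$$

**Lemma 3.** Under Assumptions 1 and 3, for every $\lambda\in\Delta$,
$$\sup_{\gamma\in\Gamma}\lambda^\top b(\gamma)\ge V(\lambda)-\delta.$$

The proof establishes this bound in expectation under (4) or (5), using only the steps $s_j$. Each such draw produces a column for (3) from $m+2$ solver calls.

### 2.4. Calibration Using the Trial

For a very large trial, inverse weighting is more accurate than (3). We need it only for $m=1$ and $n\ge1$, and we use the standard online gradient scheme (Zinkevich 2003; Miryoosefi et al. 2019).

Let $\widehat y$ be the largest $y\in[-1,1]$ such that $\lambda^\top(y,-\tau_1)\le\widehat V(\lambda)+\epsilon$ for all $\lambda\in\Delta$. Put $u=(\widehat y,-\tau_1)$, and start from any $\lambda^1\in\Delta$. For participant $i$, let $W_i=2^T$ if all treatments agree with $\widehat{\mathcal D}_{\lambda^i}$, and let $W_i=0$ otherwise. Update by
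$$g^i=W_iZ^i-u,\qquad \lambda^{i+1}=\Pi_\Delta(\lambda^i-\alpha g^i),\qquad\alpha=(5\cdot2^Tn)^{-1/2},\tag{6}$$
where $Z^i$ is the participant's outcome vector and $\Pi_\Delta$ is Euclidean projection. Return the uniform mixture of $\widehat{\mathcal D}_{\lambda^1},\dots,\widehat{\mathcal D}_{\lambda^n}$.

## 3. Theoretical Results

We first give the guarantee for the procedure of Section 2.2.

**Theorem 1.** Under Assumptions 1–3, program (3) is feasible and the returned regimen has error at most $2\delta$. Hence, for every $n\ge0$,
$$\mathcal E_\pm\le44(k\epsilon)^{1/3},\qquad\mathcal E_+\le70(k\epsilon)^{1/3}+124m\epsilon.$$

The statement is deterministic. If the solver is fitted to data and satisfies Assumption 3 with some probability, the error bound holds with at least that probability. No Markov property, strict feasibility or continuity of the risk in the multiplier is required.

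The next theorem applies to all procedures.

**Theorem 2.** For all $m,T\ge1$, $n\ge0$ and $\epsilon\in(0,1]$, the following hold.

(a) For every integer $1\le l\le k$,
$$\mathcal E_\pm\ge\frac1{480}\min\left\{1,\ (l\epsilon)^{1/3},\ \Big(\frac{2^{T-l}}n\Big)^{1/2}\right\}.$$

(b) $\mathcal E_+\ge\frac1{32}\min\{1,\ (m-1)\epsilon,\ 2^T/n\}$.

(c) $\mathcal E_\pm\ge\epsilon/4$.

These bounds hold even when $\widehat V=V$, the constrained optimum is attained by a deterministic regimen, and some regimen meets every constraint with slack at least $3/4$.

The two theorems match when the trial is exponentially smaller than the number of treatment sequences.

**Corollary 1.** Fix $a\in[0,1)$. If $n\le2^{aT}$, then
$$\mathcal E_\pm\asymp\min\{1,(k\epsilon)^{1/3}\},\qquad\mathcal E_+\asymp\min\{1,(k\epsilon)^{1/3}+m\epsilon\},$$
with constants depending only on $a$.

In this regime, nonnegative multipliers permit uniformly vanishing error exactly when $m\epsilon\to0$. Signed multipliers permit it exactly when $\min(m,T)\epsilon\to0$. Lagrange duality never calls for a negative multiplier, which would reward an adverse event. Such multipliers help here because they bound risks that currently carry almost no weight.

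For one constraint, the bounds match at every sample size.

**Theorem 3.** Let $m=1$. For all $T\ge1$, $n\ge0$ and $\epsilon\in(0,1]$,
$$\mathcal E_\pm\asymp\mathcal E_+\asymp\min\left\{\epsilon^{1/3},\ \epsilon+\Big(\frac{2^T}n\Big)^{1/2}\right\},$$
with absolute constants.

Theorem 3 shows how far a transfer of the kind in Liu et al. (2023) can be improved when it relies only on solver accuracy. The solver error need not be multiplied by any function of $T$. The calibration term can also be removed, but only at the cost of a cube root.

To make the last point precise, suppose that a bound $C_T(\epsilon+n^{-1/2})^p$ holds for all $\epsilon$ and $n$. Take $\epsilon=2^{-3T/4}$ and $n=\lceil2^{3T/2}\rceil$. The minimax error then has order $2^{-T/4}$, so
$$C_T\ge c_p\,2^{(3p-1)T/4}$$
for some $c_p>0$. Every exponent $p>1/3$ therefore needs an exponential constant. For $p=1$, the best possible order of $C_T$ is $2^{T/2}$.

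## 4. Least Favorable Trials

In both examples below, the solver output is the same for every law in the family, and all limits are $\tau_j=0$. The informative histories follow a long run of prescribed treatments. This is the familiar combination lock (Koenig and Simmons 1996).

### 4.1. A Miscalibrated Marker

Fix $l\le k$ and $0<\eta\le1/5$. Let $F=\{A_1=\dots=A_{T-l}=1\}$, which is the sure event if $l=T$. No covariates are observed in the first $T-l$ stages. Set $R_j=-1$ for $j>l$. Outside $F$, no covariates are ever observed, $Y=-1$, and $R_j=0$ for $j\le l$.

On $F$, a marker $X_j=U_j+\theta_j$ is observed just before treatment $B_j=A_{T-l+j}$, for $j=1,\dots,l$. The $U_j$ are independent with density
$$f(x)=\frac1{2\cosh^2x},$$
so that $\tanh U_j$ is uniform on $(-1,1)$. The reward takes values in $\{-1,+1\}$, and
$$R_j=B_j\quad(j\le l),\qquad E[Y\mid H_T,A_T]=\frac1{2l}\sum_{j=1}^lB_j(1+2\eta\tanh U_j).\tag{7}$$
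Under $P_0$, all $\theta_j$ are zero. Under $P_j$, we have $\theta_j=\eta$ and the other shifts are zero.

The cube root arises as follows. Ignoring the markers loses reward of order $\eta$. Using a shifted marker raises the corresponding risk by order $\eta$. Yet the shift costs the solver only $\eta^3/l$, because it misclassifies a fraction $\eta$ of patients at a loss of order $\eta^2/l$ each.

### 4.2. A Risk That Nonnegative Multipliers Miss

Let $m\ge2$ and $0<q\le1/4$. The law is indexed by an unknown $J\in\{1,\dots,m\}$. Put $F=\{A_1=\dots=A_{T-1}=1\}$. Covariates appear only on $F$, at stage $T$. Outside $F$, we have $Y=-1$ and all risks are zero.

On $F$, the patient is *marked* with probability $q$, and this status is observed.

- For an unmarked patient, $A_T=1$ makes all outcomes zero, and $A_T=-1$ gives $Y=R_1=\dots=R_m=-1$.
- A marked patient presents an ordered pair $(I_{+1},I_{-1})$. It consists of $J$ and a uniformly chosen different index, in random order. The outcome is $R_J=\mathbb I(I_{A_T}\ne J)$, and all other outcomes are zero.

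For nonnegative multipliers, the optimal value does not depend on $J$. A solver can be accurate simply by protecting whichever index in the pair has the larger weight. In contrast, $V(-e_j)=q\,\mathbb I(j=J)$ for $j\ge1$, so negative multipliers identify $J$ once $q>2\epsilon$.

## 5. Discussion

We have found the order of the error that is unavoidable when constrained DTRs are derived from unconstrained solutions and their values. In long-horizon trials, the error is governed by the cube root of the solver accuracy. With signed multipliers, the number of constraints matters only until it reaches the number of stages.

The results have three limits. First, the lower bounds concern the class defined by Assumptions 1–3. They do not exclude faster rates under additional structure, such as Markov dynamics or the geometric noise condition of Liu et al. (2023). For $m=1$, the example in Section 4.1 does satisfy their Assumption 4, since the optimal risk decreases continuously from $1$ to $-1$ along the multiplier path. Second, our upper bounds use randomization at baseline, whereas their estimated regimens are deterministic. Third, when $m$ grows and $n$ is near or above $2^T$, our bounds need not match, and we leave that transition open. We have not optimized constants or studied numerical performance.

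## Supplementary Materials

### S.1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Write $z=z(\widehat{\mathcal D}_\gamma)$, and let $\gamma'=\gamma-se_j\in\Gamma$ with $s>0$. By Assumption 3,
$$sz_j=\gamma^\top z-\gamma'^\top z\ge V(\gamma)-\epsilon\|\gamma\|_1-V(\gamma')\ge\widehat V(\gamma)-\widehat V(\gamma')-2\epsilon\|\gamma\|_1-\epsilon\|\gamma'\|_1.$$
Also $z_j\ge-1$. ∎

*Proof of Lemma 2.* Since $V(x)\le\|x\|_1\le(m+1)^{1/2}\|x\|_2$, the bound holds with $m$ in place of $k$. It remains to prove it with $T$.

Any regimen gives each patient one of $2^T$ treatment sequences, so
$$V(x)\le E\Big[\max_{\bar a}x^\top Z(\bar a)\Big].$$
Let $\omega_j$ be independent fair signs. For fixed $x$ and fixed potential outcomes, each sum $\sum_j\omega_jx_jZ_j(\bar a)$ has moment generating function at most $\exp(\beta^2\|x\|_2^2/2)$. By Jensen's inequality, the expected maximum of these sums is at most $T(\log2)/\beta+\beta\|x\|_2^2/2$ for every $\beta>0$. Optimizing over $\beta$ gives
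$$E\big[V(\omega_0x_0,\dots,\omega_mx_m)\big]\le(2T\log2)^{1/2}\|x\|_2.$$

Let $\zeta'$ be an independent copy of $\zeta$. The function $V$ is convex, and the coordinates of $\zeta-\zeta'$ are independent and symmetric. Therefore
$$E[V(\zeta)]\le E[V(\zeta-\zeta')]\le(2T\log2)^{1/2}E\|\zeta-\zeta'\|_2\le2\{TE\|\zeta\|_2^2\}^{1/2}.\qquad∎$$

*Proof of Lemma 3.* By Lemma 1, $b(\gamma)\in[-1,1]^{m+1}$. Both sides of the claim are thus continuous in $\lambda$, and we may assume that every $\lambda_j$ is positive.

*Step 1: comparison with exact solutions.* The closure $\mathcal K$ of the set of mean vectors $z(\mathcal D)$ is compact and convex. Let $z^*(\gamma)$ be the maximizer of $\gamma^\top z$ over $\mathcal K$ with the smallest Euclidean norm, which is a Borel function of $\gamma$.

Draw $\gamma$ from (4) or (5), and put $\gamma^{(j)}=\gamma-s_je_j\in\Gamma$. Then
$$V(\gamma)\ge\gamma^\top z^*(\gamma^{(j)})=V(\gamma^{(j)})+s_jz_j^*(\gamma^{(j)}).$$
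Using (1), Assumption 3 and $\|\gamma^{(j)}\|_1\le\|\gamma\|_1+s_j$, we obtain
$$b_j(\gamma)\ge z_j^*(\gamma^{(j)})-5\epsilon\|\gamma\|_1/s_j-2\epsilon.\tag{S1}$$

*Step 2: change of measure.* Let $L_j$ be the density of the law of $\gamma_j-s_j$ with respect to the law of $\gamma_j$, evaluated at $\gamma_j$. The coordinates are independent and $s_j$ depends only on $\gamma_j$. Hence
$$E[z_j^*(\gamma^{(j)})]=E[L_jz_j^*(\gamma)].$$
Put $\zeta_j=\gamma_j-\lambda_jL_j$. These variables are independent, and they have mean zero because $E\gamma_j=\lambda_j$ and $EL_j=1$. It follows that
$$\sum_j\lambda_jE[z_j^*(\gamma^{(j)})]=E[(\gamma-\zeta)^\top z^*(\gamma)]\ge E[V(\gamma)]-E[V(\zeta)]\ge V(\lambda)-E[V(\zeta)],$$
where the last step is Jensen's inequality. Write $\Lambda=\sum_j\lambda_jE[\|\gamma\|_1/s_j]$. Combining the last display with (S1) and Lemma 2 gives
$$\sup_{\gamma\in\Gamma}\lambda^\top b(\gamma)\ge V(\lambda)-2\{kE\|\zeta\|_2^2\}^{1/2}-5\epsilon\Lambda-2\epsilon.\tag{S2}$$

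*Step 3: signed multipliers.* Under (4), $L_j=\rho_j$ when $N_j\ge0$, which has probability $1/(1+\rho_j)$. Otherwise $L_j=1/\rho_j$. Direct calculation gives
$$\operatorname{Var}(L_j)=\frac{(1-\rho_j)^2}{\rho_j}=\frac\nu{\lambda_j},\qquad EN_j^2=\frac{2\rho_j}{(1-\rho_j)^2}=\frac{2\lambda_j}\nu.$$
Thus $E\zeta_j^2\le2\operatorname{Var}(\gamma_j)+2\lambda_j^2\operatorname{Var}(L_j)=6\nu\lambda_j$, and so $E\|\zeta\|_2^2\le6\nu$. Since $N_j$ is an integer, $|N_j|\le N_j^2$. This gives $E\|\gamma\|_1\le3$ and $\Lambda\le3/\nu$.

*Step 4: nonnegative multipliers.* Under (5), subtracting $s_j$ replaces $N_j$ by $N_j-\sigma_j$. Hence $L_j=\exp(-\sigma_jN_j-\sigma_j^2/2)$. Since $\sigma_j^2\le1$,
$$E\zeta_j^2=4\lambda_j^2\sinh(\sigma_j^2)\le5\lambda_j^2\sigma_j^2\le5\nu\lambda_j,$$
and again $E\|\zeta\|_2^2\le6\nu$. Moreover, $s_j\ge\gamma_j\sigma_j^2/2$, and by independence
$$\lambda_jE[\|\gamma\|_1/\gamma_j]=\lambda_j+(1-\lambda_j)e^{\sigma_j^2}\le3.$$
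Therefore $\Lambda\le6\sum_j\sigma_j^{-2}\le6(m+1+1/\nu)$.

Finally, $(k\nu)^{1/2}=\epsilon/\nu=(k\epsilon)^{1/3}\ge\epsilon$. In the signed case, the total subtracted in (S2) is at most $(2\sqrt6+17)(k\epsilon)^{1/3}$. In the nonnegative case, it is at most $(2\sqrt6+30)(k\epsilon)^{1/3}+(30m+32)\epsilon$. Each is at most the corresponding $\delta$ in (2). ∎

### S.2. Proof of Theorem 1

Let $\mathcal B$ be the closed convex hull of $\{b(\gamma):\gamma\in\Gamma\}$, and let $\mathcal D$ be any feasible regimen. By the minimax theorem and Lemma 3,
$$\max_{b\in\mathcal B}\min_j\{b_j-z_j(\mathcal D)\}=\min_{\lambda\in\Delta}\max_{b\in\mathcal B}\lambda^\top\{b-z(\mathcal D)\}\ge-\delta.$$
So for every $\delta'\in(\delta,2\delta]$, some finite mixture has $\bar b_j\ge z_j(\mathcal D)-\delta'$ for all $j$. This mixture is feasible for (3). Letting $\delta'\downarrow\delta$ and optimizing over $\mathcal D$ shows that the supremum in (3) is at least $y^*-\delta$.

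The returned mixture therefore has $\bar b_0\ge y^*-2\delta$ and $-\bar b_j\le\tau_j+2\delta$. By Lemma 1, its true reward and risks satisfy the same bounds. ∎

### S.3. Proof of Theorem 2

*Part (a).* Use the laws of Section 4.1 with
$$\eta=\tfrac15\min\{1,(l\epsilon)^{1/3},(2^{T-l}/n)^{1/2}\}.$$
Following $F$ and taking every $B_j=-1$ gives slack $1$ in all constraints.

*Step 1: a common solver output.* For each fixed $\theta$, regimens based on the $X_j$ correspond one-to-one with regimens based on the $U_j$. Thus $V$ is the same under $P_0,\dots,P_l$, and we supply $\widehat V=V$.

Let $\widehat{\mathcal D}_\gamma$ be the following regimen, which is optimal under $P_0$. If leaving $F$ is optimal, it leaves $F$. Otherwise it follows $F$ and takes $B_j=\operatorname{sign}c_j(X_j)$, where
$$c_j(x)=\frac{\gamma_0}{2l}(1+2\eta\tanh x)-\gamma_j,\qquad\operatorname{sign}0=1.$$
In the first case the regimen is also optimal under $P_j$. In the second, its loss under $P_j$ is
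$$2E\big[|c_j(U_j)|\,\mathbb I\{\operatorname{sign}c_j(U_j)\ne\operatorname{sign}c_j(U_j+\eta)\}\big].$$
The function $c_j$ is monotone with Lipschitz constant $|\gamma_0|\eta/l$. The signs therefore differ only on an interval of length at most $\eta$, where $|c_j|\le|\gamma_0|\eta^2/l$. Since $f\le1/2$, the loss is at most $|\gamma_0|\eta^3/l\le\epsilon\|\gamma\|_1$. Assumption 3 thus holds on $\Gamma_\pm$ under every law in the family.

*Step 2: a regimen that is accurate under $P_0$ is unsafe under most $P_j$.* Fix any regimen, and write $E_j$ for its expectations under $P_j$. Let $d_j(x)\in[-1,1]$ be the mean of $\mathbb I(F)B_j$ when $X_j$ is set to $x$ and the earlier markers have density $f$. This function is the same under $P_0$ and $P_j$. Put
$$r_j=\int d_j(x)f(x)\,dx=E_0R_j,\qquad w_j=r_j+2\eta\int d_j(x)\tanh(x)f(x)\,dx.$$
By (7) and $E|\tanh U_j|=1/2$,
$$E_0Y\le\frac1{2l}\sum_{j=1}^lw_j,\qquad w_j\le r_j+\eta.\tag{S3}$$
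Consequently $y^*=\eta/2$. Under each law, this value is attained by following $F$ and taking $B_j=\operatorname{sign}(X_j-\theta_j)$.

We have $f'=-2f\tanh$ and $f''=f(6\tanh^2-2)$, so $\int|f''|=\int_0^1|6t^2-2|\,dt<2$. Taylor's formula with integral remainder gives
$$E_jR_j=\int d_j(x)f(x-\eta)\,dx\ge w_j-\eta^2.\tag{S4}$$

Put $\xi=\eta/24$, and suppose that the regimen has error at most $\xi$ under $P_0$. By (S3), the numbers $\eta+\xi-w_j$ are nonnegative, and their average is at most $3\xi$. By Markov's inequality, at least three quarters of the indices satisfy $w_j\ge\eta-11\xi$. For these indices, (S4) gives
$$E_jR_j\ge13\eta/24-\eta^2>\xi.$$
So the regimen has error greater than $\xi$ under at least three quarters of $P_1,\dots,P_l$.

*Step 3: the trial cannot separate the laws.* In the trial, $F$ has probability $2^{l-T}$, and the laws agree outside $F$. Because $(\log f)''\ge-2$ and $\int f'=0$, the Kullback–Leibler divergence from $f$ to $f(\cdot-\eta)$ is at most $\eta^2$.

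Given the markers and treatments, the conditional means of $Y$ under $P_0$ and $P_j$ differ by at most $\eta^2$. Both lie in $[-3/4,3/4]$. Bounding the divergence by the chi-square divergence shows that $Y$ contributes at most $16\eta^4/7\le\eta^2$. By the chain rule and Pinsker's inequality,
$$\operatorname{TV}(P_0^n,P_j^n)\le(n2^{l-T}\eta^2)^{1/2}\le1/5.$$

Fix a procedure, and let $G_j$ be the event that its output has error at most $\xi$ under $P_j$. Step 2 gives $l^{-1}\sum_{j=1}^l\mathbb I(G_0\cap G_j)\le1/4$. Suppose that $P_j^n(G_j)\ge3/4$ for all $j=0,\dots,l$. Then
$$P_0^n(G_0\cap G_j)\ge1/2-1/5>1/4$$
for every $j\ge1$, which is a contradiction. Under some law, the expected error is therefore at least $\xi/4=\eta/96$.

*Part (b).* There is nothing to prove for $m=1$. For $m\ge2$, use Section 4.2 with
$$q=\tfrac14\min\{1,(m-1)\epsilon,2^T/n\}.$$
Consider following $F$ and choosing $I_{A_T}=J$ for marked patients. Giving unmarked patients $A_T=1$ attains $y^*=0$. Giving them $A_T=-1$ yields slack $1-q\ge3/4$.

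For $\gamma\in\Gamma_+$, the optimal value is
$$V(\gamma)=(1-q)\max\Big\{0,\sum_{j\ge1}\gamma_j-\gamma_0\Big\},$$
which does not depend on $J$. We supply it exactly. Let $\widehat{\mathcal D}_\gamma$ follow $F$, treat unmarked patients optimally, and give a marked patient the treatment $a$ that maximizes $\gamma_{I_a}$, with ties broken toward $+1$. This regimen does not depend on $J$ either. If $I$ denotes the other index in the pair, its loss is at most
$$q\gamma_JP(\gamma_I\ge\gamma_J)\le qE[\gamma_I]\le\frac{q\|\gamma\|_1}{m-1}\le\epsilon\|\gamma\|_1.$$
So Assumption 3 holds on $\Gamma_+$.

Now draw $J$ uniformly. Given a marked patient's pair, each of its two members is equally likely to be $J$. The variable $R_J-Y$ equals $1$ outside $F$ and $0$ for unmarked patients. Hence, for any fixed regimen, the average over $J$ of $E^{\mathcal D}[R_J-Y]$ is
$$P^{\mathcal D}(F^c)+P^{\mathcal D}(F)\,q/2\ge q/2.$$
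Since $2\operatorname{err}(\mathcal D)\ge E^{\mathcal D}[R_J-Y]$, the average error is at least $q/4$.

With probability at least $1-nq2^{1-T}\ge1/2$, the trial contains no marked patient. Neither the probability of this event nor the law of the data given it depends on $J$. The average expected error of any procedure is therefore at least $q/8$.

*Part (c).* Let the baseline covariate $X$ be uniform on $2n+2$ points. Let $Y=\epsilon\,\omega_XA_1/2$ for unknown signs $\omega_x$, and let $R_j=-1$ and $\tau_j=0$ for all $j$. The function $V$ does not depend on the signs, and every regimen is within $\epsilon|\gamma_0|$ of optimal. We may thus supply $\widehat V=V$ and a constant regimen.

Draw the signs independently and uniformly. More than half of the covariate values are absent from the trial, and on these values any procedure has average reward zero. Its overall average reward is at most $\epsilon/4$, whereas $y^*=\epsilon/2$. ∎

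### S.4. Proof of Corollary 1

The upper bounds follow from Theorem 1 and $\operatorname{err}\le2$.

For the lower bounds, take $l=\min\{m,\lceil(1-a)T\rceil\}$ in Theorem 2(a). Then $l\ge(1-a)k$ and $2^{T-l}/n\ge1/2$. Hence both minimax errors are at least a multiple of $\min\{1,(k\epsilon)^{1/3}\}$, with a constant depending only on $a$.

For $m\ge2$, Theorem 2(b) also gives $\mathcal E_+\ge\min(1,m\epsilon)/64$. For $m=1$, the term $m\epsilon$ is at most $(k\epsilon)^{1/3}$. ∎

### S.5. Proof of Theorem 3

The lower bound follows from Theorem 2(a) with $l=1$, together with Theorem 2(c). Theorem 1 gives $\mathcal E_+\le194\epsilon^{1/3}$. It remains to analyze (6) for $n\ge1$.

The value $y^*$ satisfies the inequalities defining $\widehat y$, so $\widehat y$ exists and is at least $y^*$. Given the first $i-1$ participants, $g^i$ has mean $\bar g^i=z(\widehat{\mathcal D}_{\lambda^i})-u$. By Assumption 3 and the definition of $\widehat y$,
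$$(\lambda^i)^\top\bar g^i\ge V(\lambda^i)-\epsilon-\{\widehat V(\lambda^i)+\epsilon\}\ge-3\epsilon.$$
Since $EW_i=1$ and $EW_i^2=2^T$, we also have $E\|g^i\|_2^2\le2E(W_i+1)^2\le5\cdot2^T$.

Projection onto $\Delta$ does not increase the distance to $e_j$. Expanding $\|\lambda^{i+1}-e_j\|_2^2$ and summing over $i$ gives, for $j=0,1$,
$$\sum_i(\lambda^i-e_j)^\top g^i\le\frac1\alpha+\frac\alpha2\sum_i\|g^i\|_2^2.$$
The returned mixture has mean vector $u+n^{-1}\sum_i\bar g^i$. Therefore
$$n\operatorname{err}\le3n\epsilon+\frac1\alpha+\frac\alpha2\sum_i\|g^i\|_2^2+\Big|\sum_i(\lambda^i)^\top(g^i-\bar g^i)\Big|+\Big\|\sum_i(g^i-\bar g^i)\Big\|_2.$$
The last two sums are martingales, so each of the last two terms has expectation at most $(5\cdot2^Tn)^{1/2}$. Substituting $\alpha$ gives $E[\operatorname{err}]\le3\epsilon+8(2^T/n)^{1/2}$. Using whichever of the two procedures has the smaller bound completes the proof. ∎

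## References

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., and Wallach, H. (2018), "A Reductions Approach to Fair Classification," in *International Conference on Machine Learning*.

Chen, F., Zhang, J., and Wen, Z. (2022), "A Near-Optimal Primal-Dual Method for Off-Policy Learning in CMDP," arXiv:2207.06147.

Ghosh, A., Roughgarden, T., and Sundararajan, M. (2012), "Universally Utility-Maximizing Privacy Mechanisms," *SIAM Journal on Computing*, 41, 1673–1693.

Golowich, N., and Moitra, A. (2024), "The Role of Inherent Bellman Error in Offline Reinforcement Learning with Linear Function Approximation," arXiv:2406.11686.

Kalai, A., and Vempala, S. (2005), "Efficient Algorithms for Online Decision Problems," *Journal of Computer and System Sciences*, 71, 291–307.

Koenig, S., and Simmons, R. G. (1996), "The Effect of Representation and Knowledge on Goal-Directed Exploration with Reinforcement-Learning Algorithms," *Machine Learning*, 22, 227–250.

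Le, H. M., Voloshin, C., and Yue, Y. (2019), "Batch Policy Learning under Constraints," in *International Conference on Machine Learning*, arXiv:1903.08738.

Lee, Y. T., Sidford, A., and Vempala, S. S. (2018), "Efficient Convex Optimization with Membership Oracles," in *Conference on Learning Theory*.

Liu, M., Wang, Y., Fu, H., and Zeng, D. (2023), "Controlling Cumulative Adverse Risk in Learning Optimal Dynamic Treatment Regimens," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2023.2270637.

Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. (2019), "Reinforcement Learning with Convex Constraints," arXiv:1906.09323.

Vaswani, S., Yang, L. F., and Szepesvári, C. (2022), "Near-Optimal Sample Complexity Bounds for Constrained MDPs," arXiv:2206.06270.

Zinkevich, M. (2003), "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," in *International Conference on Machine Learning*.
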